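# A NEARLY TIGHT LOWER BOUND FOR FINDING STATIONARY POINTS OF GAUSSIAN-SMOOTHED SIMULATION OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic simulation with numerical noise can be optimized by convolving its output with a normal density and reusing runs through likelihood ratios. We ask how many runs are needed to find an $\varepsilon$-stationary point of the convolution in dimension $d$. The output is Lipschitz plus bounded noise, and the smoothing width, Lipschitz constant, noise level, and initial gap are of order one. A trust-region method with clipped likelihood ratios needs $O(d\varepsilon^{-3}\log(d/\varepsilon))$ runs on any closed convex set. We prove that every randomized adaptive method needs $d\varepsilon^{-3+o(1)}$ runs in the worst case. This holds without constraints when $\log^{15}(1/\varepsilon)\le d\le1/\varepsilon$. On a suitable compact convex set, it holds from the same smallest dimension up to any fixed power of $1/\varepsilon$.

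## 1 INTRODUCTION

Consider minimizing, over a closed convex set $\mathscr X\subseteq\mathbb R^d$, the function

$$g(x)=\int_{\mathbb R^d}L(\xi)\varphi(\xi-x)\,\mathrm d\xi=\mathrm E[L(x+z)],\tag{1}$$

where $\varphi$ is the standard normal density and $z\sim\varphi$. The value $L(\xi)$ is the output of a deterministic simulation, which numerical noise may make discontinuous. We can evaluate $L$ exactly, but we cannot evaluate $g$.

Maggiar et al. (2018) designed a trust-region algorithm for this problem. It builds a sample average approximation (SAA) in which likelihood ratios allow one run to serve many points $x$. Feng et al. (2018) proved uniform convergence of such approximations under adaptive sampling, with (1) as their application, and Zhang and Li (2024) added exponential rates. These results justify the reuse of runs. They do not say how many runs the optimization problem requires, or whether better sampling densities, weights, or models could need far fewer.

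Our main contribution answers this question up to a factor $\varepsilon^{-o(1)}$, for outputs that are Lipschitz plus bounded noise and have a bounded initial gap. A gradient model of accuracy $\varepsilon$ on a unit ball costs about $d\varepsilon^{-2}$ runs, and a descent path crosses at most about $\varepsilon^{-1}$ such balls. We prove that no method can avoid the product of these two costs. The lower bound requires $d\ge\log^{15}(1/\varepsilon)$. It covers the unconstrained problem for $d\le1/\varepsilon$, and a particular compact convex $\mathscr X$ for $d$ up to any fixed power of $1/\varepsilon$. It allows arbitrary adaptive sampling and unlimited computation, so it applies to every form of adaptive multiple importance sampling.

Section 2 states both bounds and proves the upper one. Section 3 hides a sign in a vector so that adaptive noisy linear measurements cannot recover it cheaply. Section 4 gives a convex polynomial that decodes the sign and shows how to produce it by Gaussian convolution. Section 5 links about $1/\varepsilon$ decoding tasks in sequence, and Section 6 completes the proof.

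### 1.1 Derivative-Free Complexity and Gaussian Smoothing

Nesterov and Spokoiny (2017) analyzed random search for Gaussian smoothings of Lipschitz functions. Rates of order $\varepsilon^{-3}$ are familiar from variance reduction (Fang et al. 2018; Chen et al. 2023), and Carmon et al. (2023) reuse samples within a ball through Gaussian likelihood ratios. Our upper bound combines these known ideas. The lower bound is the new result.

Lower bounds of order $d\varepsilon^{-2}$ are known for convex problems with noisy values (Duchi et al. 2015). The nonconvex bounds of Carmon et al. (2020) and Arjevani et al. (2023) have no factor $d$, and they use a new dimension for each step of the descent. Kornowski and Shamir (2024) obtained the rate $d\delta^{-1}\varepsilon^{-3}$ for Goldstein stationarity at radius $\delta$. They noted that optimality in each parameter separately does not give a joint lower bound. Zhang et al. (2026) study joint lower bounds in that setting on Euclidean balls, and Peng et al. (2026) treat smooth objectives with small curvature trace. These papers concern other oracles and criteria. We know of no earlier joint bound of order $d\varepsilon^{-3}$ for (1).

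The difficulty is that the hard objective must be a convolution. In a usual chain construction, the next stage becomes visible when a query has a large inner product with a hidden unit vector. Here the queries that determine $g$ have norm about $\sqrt d$, so very little knowledge of that vector suffices to produce a large inner product. A related effect underlies the dimension-free estimators of De et al. (2021). We instead make the next stage depend on a multilinear function of high degree in the hidden vector.

Several ingredients have precedents. Hidden descending paths appear in Vavasis (1993) and Hollender and Zampetakis (2023). Fearnley et al. (2024) encode circuits in stationarity conditions. Multilinear forms whose query cost approaches the dimension as the degree grows are known from the Forrelation problem (Aaronson and Ambainis 2018; Bansal and Sinha 2021). Lemma 4 is in the spirit of polynomial approximation of log partition functions (Barvinok 2016) and of complex extensions of Markov chains (Liu et al. 2025).

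## 2 EVALUATION COMPLEXITY

Let $\mathscr X$ contain the origin, and let $\mathscr N(x)$ be its normal cone at $x$. We measure stationarity by

$$\chi(x)=\operatorname{dist}\big(0,\nabla g(x)+\mathscr N(x)\big),$$

which equals $\|\nabla g(x)\|$ when $\mathscr X=\mathbb R^d$. Norms are Euclidean norms or the induced operator norms. We write $[t]_B=\max\{-B,\min\{t,B\}\}$.

**Assumption 1** We have $L=L_1+L_2$, where $L_1$ is 1-Lipschitz and $L_2$ is Borel measurable with $|L_2|\le1$. Moreover, $g(0)-\inf_{\mathscr X}g\le1$.

Rescaling covers smoothing width $\sigma$, Lipschitz constant $V/\sigma$, noise level and gap $V$, and tolerance $\varepsilon V/\sigma$.

A *method* knows $\mathscr X$ and $\varepsilon$. It evaluates $L$ at points of $\mathbb R^d$ chosen measurably from its own randomness and all earlier answers. It then returns a point $\widehat x\in\mathscr X$.

**Theorem 1** There is an absolute constant $C$ with the following property. For every $d$, $\mathscr X$, and $\varepsilon\in(0,1/2]$, the method described below uses at most $Cd\varepsilon^{-3}\log(d/\varepsilon)$ evaluations. Under Assumption 1, it achieves $\chi(\widehat x)\le\varepsilon$ with probability at least $0.9$.

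**Theorem 2** For every $\gamma\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $d\ge\log^{15}(1/\varepsilon)$. Suppose that either

(a) $d\le1/\varepsilon$ and $\mathscr X=\mathbb R^d$, or

(b) $d\le\varepsilon^{-1/\gamma}$ and $\mathscr X$ is the compact convex set of Section 5, which depends only on $d,\varepsilon,\gamma$.

Then for every method that uses at most

$$\frac{d^{1-\gamma}\,\varepsilon^{-3}}{\log^{45}(1/\varepsilon)}\tag{2}$$

evaluations, there is a function $L$ satisfying Assumption 1 for which $\Pr(\chi(\widehat x)\le\varepsilon)\le0.1$.

We begin with the SAA used in Theorem 1. Given a center $x_0$, draw independent standard normal vectors $z_i,z_i'$ for $i\le N$, and set

$$Y_i=L(x_0+z_i)-L(x_0+z_i'),\qquad W_i(x)=\frac{\varphi(x_0+z_i-x)}{\varphi(z_i)},$$

$$\widehat G(x)=\frac1N\sum_{i=1}^N[Y_iW_i(x)]_B\,(x_0+z_i-x).$$

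Under Assumption 1, differentiating (1) gives $\|\nabla^2g\|\le1+\sqrt2<3$.

**Lemma 1** Suppose Assumption 1 holds. There are choices $B=O(1/\varepsilon)$ and $N=O(d\varepsilon^{-2}\log(d/\varepsilon))$ such that, with probability at least $1-\varepsilon/1000$,

$$\sup_{\|x-x_0\|\le1}\|\widehat G(x)-\nabla g(x)\|\le\varepsilon/20.$$

*Proof.* Fix $x$ in the ball and a unit vector $v$. Without clipping, each summand has mean $\nabla g(x)$. Gaussian concentration gives $\mathrm EY_i^8\le C$, and direct calculation gives $\mathrm EW_i^8\le C$. Thus $\mathrm E(Y_iW_i)^4\le C$. By the Cauchy–Schwarz inequality, clipping changes the mean by at most $C/B$ in norm. Choose $B$ to make this $\varepsilon/100$.

The variable $X=[Y_iW_i]_B\langle v,x_0+z_i-x\rangle$ satisfies $\mathrm E|X|^j\le C\,j!\,(CB)^{j-2}$ for $j\ge2$. By Bernstein's inequality, its sample mean deviates by more than $\varepsilon/200$ with probability at most $2e^{-cN\varepsilon^2}$.

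On the ball, $\widehat G$ has Lipschitz constant at most $BN^{-1}\sum_i(1+(1+\|z_i\|)^2)$. By Markov's inequality, this is $O(d\varepsilon^{-2})$ with probability at least $1-\varepsilon/2000$. Now take a union bound over a $1/2$-net of directions $v$ and an $(\varepsilon/d)^C$-net of points $x$. □

*Proof of Theorem 1.* Start with $x=x_0=0$. Let $x^+$ be the projection of $x-\widehat G(x)/3$ onto $\mathscr X$, and put $\Delta=\|x^+-x\|$. If $\Delta\le\varepsilon/10$, return $x^+$. Otherwise move to $x^+$. If it lies outside the current ball, make it the new center and draw new samples. Stop in any case after $1+100\varepsilon^{-2}$ steps, or before using more than $1+10/\varepsilon$ centers.

With probability at least $0.9$, the conclusion of Lemma 1 holds at every center used. The projection inequality gives $\langle\widehat G(x),x^+-x\rangle\le-3\Delta^2$. A step with $\Delta>\varepsilon/10$ therefore satisfies

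$$g(x^+)-g(x)\le-\tfrac32\Delta^2+\varepsilon\Delta/20<-\varepsilon\Delta/10.$$

These steps have total length less than $10/\varepsilon$, so the method returns a point within both limits. At that point, $3(x-x^+)-\widehat G(x)\in\mathscr N(x^+)$. Hence $\chi(x^+)\le6\Delta+\varepsilon/20\le\varepsilon$. □

The rest of the paper proves Theorem 2. Fix an integer $p\ge\max\{12,6/\gamma\}$ and set

$$k=\lceil\log^2(1/\varepsilon)\rceil,\quad \rho=k^2,\quad n=\lfloor d/k^5\rfloor,\quad T=\lfloor\varepsilon^{-1}k^{-6}\rfloor,\quad N_0=\lfloor n^{1-6/p}\varepsilon^{-2}k^{-11}\rfloor.\tag{3}$$

For small $\varepsilon$ we have $n\ge k^2$, and $TN_0$ exceeds (2). From now on, constants may depend on $\gamma$ and $p$, and $o(1)$ terms tend to zero uniformly as $\varepsilon\to0$. A quantity is *negligible* if it is $o(\varepsilon^A)$ for every $A$.

We use three standard facts.

- A standard normal vector $z\in\mathbb R^n$ satisfies $\Pr(\|z\|>2\sqrt n)\le e^{-n/2}$.
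- A polynomial $X$ of degree at most three in normal variables satisfies $\Pr(|X|>t\,(\mathrm EX^2)^{1/2})\le\exp(-ct^{2/3})$ for $t\ge2$ (Janson 1997, Theorem 6.7). This is negligible for $t=k$.
- A density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq aI$, has covariance at most $I/a$ (Brascamp and Lieb 1976).

## 3 HIDING A SIGN IN A MULTILINEAR FORM

Write $\theta=(\theta_1,\dots,\theta_p)$ with blocks $\theta_i\in\mathbb R^n$, and let $\Gamma$ be the law $N(0,I/n)$. Take bilinear maps $Q_2,\dots,Q_{p-1}:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, and let $Q_p$ be the inner product. Define

$$\Phi_1=\theta_1,\qquad\Phi_i=Q_i(\Phi_{i-1},\theta_i),\qquad f(\theta)=\Phi_p.$$

Thus $f$ is real valued and linear in each block.

To choose the maps, give them independent $N(0,1/n)$ coefficients. For fixed unit vectors, $\langle v,Q_i(s,t)\rangle$ has law $N(0,1/n)$. A union bound over three $1/4$-nets, each of size at most $9^n$, shows that $\|Q_i\|\le16$ with probability tending to one. For fixed $s,t$, we also have $\|Q_i(s,t)\|\ge\|s\|\|t\|/2$ with probability tending to one. By Fubini's theorem, we can fix maps of norm at most 16 such that

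$$\Gamma\big(\|\Phi_{p-1}\|\ge4^{-p}\text{ and }\|\theta_i\|\le2\text{ for all }i<p\big)\ge1/2.\tag{4}$$

Let $\nabla_i$ denote the gradient in block $i$. Choose $\beta>0$, depending only on $p$, so that

$$\beta\|\nabla_if(\theta)\|\le1,\qquad\beta\|\nabla_if(\theta)-\nabla_if(\theta')\|\le\tfrac12\max_j\|\theta_j-\theta_j'\|,\qquad\beta\|\nabla^2f(\theta)\|\le\tfrac15\tag{5}$$

for all *complex* $\theta,\theta'$ whose blocks have norm at most 4. Let $\mathscr B$ be the set of real such $\theta$. For $b=\pm1$, define the probability law

$$P_b(\mathrm d\theta)=Z^{-1}e^{b\beta nf(\theta)}\,\mathbf 1_{\mathscr B}(\theta)\,\Gamma(\mathrm d\theta).$$

Changing the sign of one block exchanges the two laws, so $Z$ does not depend on $b$. The value $f(\theta)$ reveals $b$.

**Lemma 2** With $c_0=\beta16^{-p}/4$, we have $P_b(bf(\theta)<c_0)\le4e^{-\beta c_0n}$.

*Proof.* On the event in (4), integrating $e^{\beta nf}\mathbf 1_{\mathscr B}$ over $\theta_p$ gives

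$$e^{\beta^2n\|\Phi_{p-1}\|^2/2}\Pr\big(\|\beta\Phi_{p-1}+z/\sqrt n\|\le4\big)\ge\tfrac12e^{2\beta c_0n}.$$

Hence $Z\ge e^{2\beta c_0n}/4$. The probability in question is at most $e^{\beta c_0n}/Z$. □

We next show that linear measurements do not reveal $b$. Let $b_1,\dots,b_k$ be independent uniform signs, and draw $\theta^l\sim P_{b_l}$ independently. An observer makes a fixed number of measurements. Each has the form $\langle v,\theta_i^l\rangle+\omega$, where $\omega$ is a fresh standard normal variable and $(v,i,l)$ is chosen adaptively.

**Proposition 1** Suppose that the measurement vectors always satisfy $\sum\|v\|^2\le n^{2-6/p}/16$. Then any guess of $(b_1,\dots,b_k)$ made by the observer is correct with negligible probability.

Put $\eta=n^{-3/p}$ and $I_0=n\eta^2/16$. Stack the vectors $\theta^l$ into $\Theta$, and regard each $v$ as a vector in the stacked space. The likelihood of the observer's data is proportional to

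$$\exp\big(n\langle h,\Theta\rangle-\tfrac n2\langle\Theta,J\Theta\rangle\big).\tag{6}$$

Here $nJ=\sum vv^{\mathsf T}$, and $nh$ is the sum of the vectors $v$ weighted by the answers. The matrix $J$ is block diagonal, with $\operatorname{tr}J\le I_0$. Set $V=(I+J)^{-1}$ and $\mu=Vh$. We prove the proposition through two lemmas.

**Lemma 3** We have $\Pr(\|\mu\|>\eta)\le e^{-I_0}$.

*Proof.* First suppose that $\Theta$ has the prior $N(0,I/n)$, and denote expectation in this experiment by $\mathrm E_0$. The posterior is $N(\mu,V/n)$. Let $D=kpn$. By symmetry of the posterior about $\mu$,

$$\mathrm E_0\big[e^{n\|\Theta\|^2/4}\mid\text{data}\big]\ge e^{n\|\mu\|^2/4}\det(I-V/2)^{-1/2}\ge e^{n\|\mu\|^2/4}\,2^{D/2}e^{-I_0/2}.$$

The last step uses $2I-V\preceq I+J$. Since $\mathrm E_0e^{n\|\Theta\|^2/4}=2^{D/2}$, we get $\mathrm E_0e^{n\|\mu\|^2/4}\le e^{I_0/2}$.

The ratio of this normal posterior density to the normal prior density is at most

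$$\exp\big(I_0/2+n\langle\mu,\Theta\rangle-n\|\mu\|^2/2\big).$$

Integrating that ratio against the true prior gives the density of the true law of the data relative to its law under $\mathrm E_0$.

Each $P_b$ has mean zero, because it is invariant under changing the signs of any two blocks. By (5) and the Brascamp–Lieb inequality, every exponential tilt of $P_b$ has covariance at most $5I/(4n)$. Hence $\int e^{\langle s,\theta\rangle}\,\mathrm dP_b\le e^{5\|s\|^2/(8n)}$ for all $s$. The density of the data is therefore at most $\exp(I_0/2+n\|\mu\|^2/8)$. It follows that

$$\Pr(\|\mu\|>\eta)\le e^{I_0/2-n\eta^2/8}\,\mathrm E_0e^{n\|\mu\|^2/4}\le e^{-I_0}.\qquad\square$$

**Lemma 4** For $i\le p$, let $0\preceq J_i\preceq nI$, $\|\mu_i\|\le\eta$, and $h_i=(I+J_i)\mu_i$. Define

$$Z_b=\int\exp\Big(n\sum_i\big(\langle h_i,\theta_i\rangle-\tfrac12\langle\theta_i,J_i\theta_i\rangle\big)\Big)P_b(\mathrm d\theta).$$

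Then $|\log(Z_{1}/Z_{-1})|=O(1/n)$.

*Proof.* For $t\in[-1,1]^p$, let $F(t)$ be the value of $\log Z_1$ when each $h_i$ is replaced by $t_ih_i$. Let $\Pi_t$ be the corresponding tilted probability law. Changing signs of blocks shows that $F(s)=\log Z_{s_1\cdots s_p}$ for $s\in\{\pm1\}^p$. Thus

$$\tfrac12\log(Z_1/Z_{-1})=2^{-p}\sum_{s\in\{\pm1\}^p}s_1\cdots s_p\,F(s).\tag{7}$$

We approximate $F$ by a polynomial that is bounded on a large complex polydisc.

Put $V_i=(I+J_i)^{-1}$. Under $\Pi_t$, the conditional law of $\theta_i$ given the other blocks is the normal law with mean $t_i\mu_i+\beta V_i\nabla_if(\theta)$ and covariance $V_i/n$, conditioned on $\|\theta_i\|\le4$. Compare exact resampling of this block with the update

$$\theta_i\leftarrow t_i\mu_i+\beta V_i\nabla_if(\theta)+V_i^{1/2}\zeta,\tag{8}$$

where $\zeta$ has law $N(0,I/n)$ conditioned on $\|\zeta\|\le2$. By (5), the right side has norm at most 4. The two updates condition the same normal law on nested events of probability at least $1-e^{-n/2}$. Their total variation distance is thus at most $e^{-n/2}$.

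Perform $n$ sweeps of (8) through the blocks, with fresh noise in each update. If the initial law is $\Pi_t$, the final law is within $pne^{-n/2}$ of $\Pi_t$ in total variation. For two runs with common noise, (5) shows that each sweep at least halves the largest distance between corresponding blocks. Let $\phi_i(t)$ be the mean of block $i$ after $n$ sweeps started at zero. Then

$$\|\phi_i(t)-\mathrm E_{\Pi_t}\theta_i\|=O(ne^{-n/2}),\qquad t\in[-1,1]^p.\tag{9}$$

Each $\phi_i$ is a polynomial in $t$. Update (8) keeps all block norms at most 4 even for complex $t$ with $\max_i|t_i|\le1/\eta$. So $\|\phi_i\|\le4$ on this polydisc. Define the polynomial

$$\widetilde F(t)=n\int_0^1\sum_it_i\,h_i^{\mathsf T}\phi_i(\lambda t)\,\mathrm d\lambda.$$

Since $\|h_i\|\le2n\eta$, we have $|\widetilde F|\le8pn^2$ on the polydisc. Since $\partial_iF(t)=nh_i^{\mathsf T}\mathrm E_{\Pi_t}\theta_i$, (9) gives $|F-F(0)-\widetilde F|=O(n^3e^{-n/2})$ on $[-1,1]^p$.

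Consider the one-variable polynomial $\lambda\mapsto2^{-p}\sum_ss_1\cdots s_p\widetilde F(\lambda s)$. Only monomials of $\widetilde F$ that are odd in every variable contribute, so it vanishes to order $p$ at zero. It is bounded by $8pn^2$ for $|\lambda|\le1/\eta$. By the Schwarz lemma, its modulus at $\lambda=1$ is at most $8pn^2\eta^p=8p/n$. Together with (7), this proves the claim. □

*Proof of Proposition 1.* By (6), the signs $b_l$ are independent given the data. If $\|\mu\|\le\eta$, Lemma 4 shows that either value of each sign has posterior probability at most $2/3$. By Lemma 3, a guess is correct with probability at most $(2/3)^k+e^{-I_0}$. This is negligible because $I_0\ge\sqrt n/16\ge k/16$. □

## 4 DECODING BY A CONVEX POLYNOMIAL

Although $f$ has degree $p$, a polynomial of degree four can evaluate it through its stationarity conditions. Let $q=(2p-2)n+1$ and write

$$w=(s_1,\dots,s_p,t_2,\dots,t_p)\in\mathbb R^q,$$

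where $t_p$ is a scalar and the other blocks lie in $\mathbb R^n$. Put $t_1=s_1$, and let $e$ be the unit vector with $\langle e,w\rangle=t_p$. Define

$$K(w)=\tfrac12\|w\|^2+\tfrac14\|w\|^4-A[w,w,w],\qquad A[w,w,w]=\kappa\sum_{i=2}^p\langle t_i,Q_i(t_{i-1},s_i)\rangle.$$

Here $A$ is a symmetric trilinear form, and the constant $\kappa>0$ is chosen so that $\|A\|\le1/6$. Then

$$\nabla^2K(w)\succeq(1+\|w\|^2-\|w\|)I\succeq\tfrac12I.\tag{10}$$

In particular $K\ge0$, $\|\nabla K(w)\|\ge\|w\|/2$, and $\nabla K$ has a 2-Lipschitz inverse.

**Lemma 5** There are constants $\delta,r\in(0,1)$ with the following property. For $\theta\in\mathscr B$, the vector $u(\theta)=\delta(\theta_1,\dots,\theta_p,0,\dots,0)$ has norm at most one. If also $bf(\theta)\ge c_0$, $\lambda\ge0$, and $\nabla K(w)=u(\theta)+b\lambda e$, then $b\langle e,w\rangle\ge4r$.

*Proof.* First let $\lambda=0$. In this proof the implied constants do not depend on $\delta$. By (10), $\|w\|=O(\delta)$. The equation $\nabla K(w)=u(\theta)$ then gives $s_i=\delta\theta_i+O(\delta^2)$ and

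$$(1+\|w\|^2)t_i=\kappa Q_i(t_{i-1},s_i)+O(\delta\|t_{i+1}\|),\qquad2\le i\le p,$$

where $t_{p+1}=0$. For small $\delta$, downward induction on $i$ gives $\|t_i\|=O(\delta\|t_{i-1}\|)$, and hence $\|t_i\|=O(\delta^i)$. Upward induction now gives $t_i=\kappa^{i-1}\delta^i\Phi_i+O(\delta^{i+1})$. Fixing $\delta$ small enough, we obtain $bt_p\ge\kappa^{p-1}\delta^pc_0/2$. We call this constant $4r$.

For $\lambda>0$, let $w^*$ be the solution with $\lambda=0$. Monotonicity of $\nabla K$ gives $b\lambda\langle e,w-w^*\rangle\ge0$, which proves the claim. □

In case (b) of Theorem 2, we will place $K$ in the constraints. In case (a), it must arise from a convolution. The error $3q$ in the next lemma is the reason for the condition $d\le1/\varepsilon$.

**Lemma 6** There is an $O(q^{3/2})$-Lipschitz function $\widetilde K:\mathbb R^q\to\mathbb R$ such that $\big|\widetilde K(y)-\sqrt q\,\|y\|\big|\le3q$ for all $y$, and

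$$\|\mathrm E\nabla\widetilde K(w+z/\rho)\|\le3\quad\Longrightarrow\quad\mathrm E\nabla\widetilde K(w+z/\rho)=\nabla K(w)+o(1).$$

*Proof.* Define

$$S(y)=\|y\|^2-q\rho^{-2},\qquad H(y)=\tfrac14S(y)^2+(\tfrac12-\rho^{-2})S(y)-A[y,y,y],$$

$$\widetilde K(y)=\min\big\{\max\{H(y),-q\},\ q+\sqrt q\,\|y\|\big\}.$$

For $\|y\|\ge2\sqrt q$, the second term attains the minimum. This gives the Lipschitz bound and the bound $3q$.

Put $Y=w+z/\rho$. Entries of $A$ with a repeated index vanish, so $\mathrm EA[Y,Y,Y]=A[w,w,w]$. Also $\mathrm ES(Y)=\|w\|^2$ and $\mathrm ES(Y)^2=\|w\|^4+4\rho^{-2}\|w\|^2+2q\rho^{-4}$. Hence $\mathrm E\nabla H(Y)=\nabla K(w)$.

Let $R=\max\{\|w\|,q^{1/4}\}$. The Frobenius norms of $A[w,\cdot,\cdot]$ and $A$ are at most $\sqrt q\,\|w\|$ and $q$. Therefore the variables

$$\langle w,z\rangle,\quad\|z\|^2-q,\quad A[w,w,z],\quad A[w,z,z],\quad A[z,z,z]$$

have root mean squares $O(R)$, $O(R^2)$, $O(R^2)$, $O(R^3)$, and $O(R^4)$. Outside an event of negligible probability, each is at most $k$ times its root mean square in absolute value. Since $k/\rho\to0$ and $R\to\infty$, we then have

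$$H(Y)=\tfrac14\|w\|^4+o(R^4),\qquad\langle w,\nabla H(Y)\rangle=\|w\|^4+o(R^4),\qquad\langle w,Y\rangle=\|w\|^2+o(R^2),$$

and $\|Y\|\le R+\sqrt q$.

Suppose $\|w\|>q^{1/4}$. Outside the exceptional event, $H(Y)>0$, and both $H$ and $\sqrt q\,\|\cdot\|$ have derivative at least $q^{1/4}/3$ at $Y$ in the direction $w/\|w\|$. By the Lipschitz bound, the exceptional event contributes negligibly. So $\|\mathrm E\nabla\widetilde K(Y)\|>3$.

Suppose instead $\|w\|\le q^{1/4}$. Outside the exceptional event, $|H(Y)|<q$ and hence $\nabla\widetilde K(Y)=\nabla H(Y)$. Both gradients have second moments bounded by a polynomial in $q$. By the Cauchy–Schwarz inequality, their means differ negligibly. □

## 5 A SEQUENCE OF LOCKED GATES

We describe the hard function in the scaled variable $y=\xi/\rho$. Its coordinates are a scalar *clock* $\tau$ and $2k$ *units*, indexed by $\{0,1\}\times\{1,\dots,k\}$. Each unit consists of a scalar $a$, a vector $w\in\mathbb R^q$, and, in case (b), a scalar height $h$. By (3), this takes at most $d$ coordinates. The others are unused.

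In case (b), $\mathscr X$ is the set of points whose scaled coordinates satisfy $0\le\tau\le(T+2)k^2$ and, in each unit,

$$|a|\le7,\qquad K(w)\le h\le20.$$

Unused coordinates are restricted to $[-1,1]$. This set is compact and convex, and it contains the origin.

For $j\le T$ and $l\le k$, independently draw a uniform sign $b_{jl}$ and a vector $\theta_{jl}\sim P_{b_{jl}}$. Put $u_{jl}=u(\theta_{jl})$. Gate $j$ is located at $\tau_j=jk^2$. It uses the units $(j\bmod2,l)$, whose coordinates we denote by $a_{jl}$ and $w_{jl}$. A point *holds key $j$* if $b_{jl}a_{jl}>0$ for all $l$. Define

$$v_{jl}=\min\Big\{\tau-\tau_j,\ \ r-b_{jl}a_{jl}-30k^{-2}\big(\tau-\tau_j-\tfrac43k^2\big)_+\Big\},$$

$$v=\max\Big\{0,\ \tau-\tau_{T+1},\ \max_{j,l}v_{jl}\Big\},\qquad m=(1-v/r)_+.\tag{11}$$

The objective will decrease with $\tau$ where $m=1$ and increase with $\tau$ where $m=0$. To keep $m=1$ beyond $\tau_j$, a point must hold key $j$. This requirement is relaxed gradually after the next gate has been passed.

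Let $\pi$ be the projection of $\mathbb R^q$ onto the ball of radius $\sqrt q$. The vectors $u_{jl}$ enter through

$$\Sigma=\sum_{j,l}\big(1-4k^{-2}|\tau-\tau_j|\big)_+\,\langle u_{jl},\pi(w_{jl})\rangle.$$

At most one value of $j$ contributes at any point. For each unit, let $\Psi=\widetilde K(w)$ in case (a) and $\Psi=h$ in case (b). Set

$$\ell=\sum_{\text{units}}\big(\Psi+|a-\langle e,w\rangle|\big)+\tau-2m\tau.$$

Finally, we add numerical noise. Partition $\mathbb R^d$ into congruent cubes, whose small side length will be fixed in Section 6. Give each cube an independent standard normal variable $\omega$. On the cube with center $\rho y$, define

$$L=\alpha\,\ell(y)-\big[\alpha\,m(y)\Sigma(y)+\omega/k\big]_{1/4},\qquad\alpha=k^3\varepsilon.\tag{12}$$

Each realization of $L$ is a deterministic Borel function.

**Lemma 7** For small $\varepsilon$ and small cubes, every realization of $L$ satisfies Assumption 1.

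*Proof.* Let $L_1(\xi)$ be $\alpha\ell(\xi/\rho)$ with $\tau-2m\tau$ replaced by $|\tau|$ and, in case (a), $\widetilde K(w)$ replaced by $\sqrt q\,\|w\|$.

We have $m=1$ for $\tau\le\tau_1$ and $m=0$ for $\tau\ge\tau_{T+1}+r$. So the first replacement changes the function by $O(\alpha k^2T)=o(1)$. The second changes it by $O(\alpha kq)$, which is $o(1)$ because $d\le1/\varepsilon$. The Lipschitz constant of $L_1$ is $O(k^2\varepsilon\sqrt q)$ in case (a) and $O(k^2\varepsilon)$ in case (b). Both are $o(1)$. Thus $|L-L_1|\le1/4+o(1)$.

Moreover, $\mathrm EL_1(z)=o(1)$, and $\mathrm EL_1(x+z)\ge0$ for $x\in\mathscr X$. The initial gap is therefore at most $1/2+o(1)$. □

Put $\psi(t)=\mathrm E[t+\omega/k]_{1/4}$. Then $0\le\psi'\le1$, and $1-\psi'(t)$ is negligible for $|t|\le1/8$. Define

$$M=\ell-\alpha^{-1}\psi(\alpha m\Sigma),\qquad\bar g(x)=\alpha\,\mathrm EM\big((x+z)/\rho\big).$$

Thus $\bar g$ is the objective with the noise averaged out and the cubes removed. The Lipschitz constant of $M$ is bounded by a power of $1/\varepsilon$. The next result locates all approximate stationary points of $\bar g$, including saddle points.

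**Proposition 2** Suppose $b_{jl}f(\theta_{jl})\ge c_0$ for all $j,l$. For small $\varepsilon$, every $x\in\mathscr X$ with $\operatorname{dist}(0,\nabla\bar g(x)+\mathscr N(x))\le2\varepsilon$ holds key $T$.

*Proof.* Put $y=x/\rho$ and $Y=y+z/\rho$. The hypothesis says that $\mathrm E\nabla M(Y)$ plus some normal vector has norm at most $2\varepsilon\rho/\alpha=2/k$.

*Step 1: the vectors $w$ are bounded.* Fix a unit. Let $G$ be the expected gradient in $w$ of all terms of $M$ other than $\Psi$. Since $\|u_{jl}\|\le1$, we have $\|G\|\le2$. We claim that

$$\nabla K(w)+G=o(1),\qquad\|w\|\le5.\tag{13}$$

In case (a), this follows from Lemma 6 and (10).

In case (b), the constraints $K(w)\le h$ and $h\le20$ have multipliers $\nu,\nu'\ge0$ such that $G+\nu\nabla K(w)=o(1)$ and $1-\nu+\nu'=o(1)$. Hence $\nu\ge1-o(1)$. It follows that $h=K(w)$, $\|\nabla K(w)\|\le2+o(1)$, and $\|w\|\le5$. Convexity gives $h\le\langle\nabla K(w),w\rangle<20$. So $\nu'=0$, and (13) follows.

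*Step 2: a good event.* Outside an event of negligible probability, $\pi$ acts as the identity near $Y$, and the quantities $\tau$, $a$, $\langle e,w\rangle$, and $\langle u_{jl},w_{jl}\rangle$ at $Y$ differ from their values at $y$ by at most $1/k$. All expectations below are restricted to this good event, at a negligible cost. On it,

$$m(Y)=m(y)+o(1),\qquad|\Sigma|\le6k,\qquad|\partial_\tau\Sigma|\le24/k.$$

Since $\alpha k=o(1)$, we may also replace $\psi'$ by one. The expected gradient of $M$ is then that of $\ell-m\Sigma$. Differentiating $m$ contributes the term $W\nabla v$, where

$$W=r^{-1}(2\tau+\Sigma)\,\mathbf 1\{0<v<r\}.$$

Because $v>0$ implies $\tau>k^2$, we have $W\ge k^2\,\mathbf 1\{0<v<r\}$.

Almost everywhere on $\{0<v<r\}$, the gradient of $v$ is that of an active piece in (11), with ties broken by a fixed rule. A *front* piece is $\tau-\tau_j$ for some $j\le T+1$. A *side* piece is the second argument of some $v_{jl}$. It has derivative $-b_{jl}$ in $a_{jl}$ and derivative $O(k^{-2})$ in $\tau$. It can be active only if $b_{jl}a_{jl}<r$.

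*Step 3: the equations for $a$.* Suppose $|a|\ge6$ in some unit. By (13), the derivative of $|a-\langle e,w\rangle|$ in $a$ equals $\operatorname{sign}(a)$. Any active side piece contributes a term of the same sign, and so does any normal vector. This contradicts the hypothesis. Hence $|a|<6$ in every unit.

Consequently, $v_{jl}(Y)>0$ requires the clock of $Y$ to lie in $(\tau_j,\tau_j+\frac53k^2)$. For gates of the same parity, these intervals are at least $k^2/3$ apart. So at most one gate acts on each unit throughout the good event.

For a given unit, let $b$ be its sign in that gate, and let $\lambda\ge0$ be the expectation of $W$ over the event that its side piece is active. If no gate acts, take $\lambda=0$. Stationarity in $a$ gives

$$\mathrm E\operatorname{sign}\big(a-\langle e,w\rangle\big)=b\lambda+o(1),\tag{14}$$

where the left side is evaluated at $Y$. In particular, $\lambda\le2$.

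*Step 4: the equation for $\tau$.* Let $\lambda_0\ge0$ be the expectation of $W$ over the event that a front piece is active. In case (b), the clock is not at an endpoint, because its derivative is $-1+o(1)$ at the lower endpoint and $1+o(1)$ at the upper one. The side pieces and $\partial_\tau\Sigma$ contribute $O(1/k)$. Stationarity in $\tau$ therefore gives

$$1-2m(y)+\lambda_0=o(1).\tag{15}$$

It follows that $\lambda_0\le2$ and $m(y)\ge1/3$. The second inequality implies $v(Y)<r$ on the good event. The first implies $\mathrm EW\le4k+2$. Since $W\ge k^2$ whenever $v(Y)>0$, we must have $v(Y)=0$ somewhere on the good event. Thus $m(y)=1-o(1)$, and (15) gives $\lambda_0=1-o(1)$.

So the front piece of some gate $j\le T+1$ is active somewhere on the good event. There $v(Y)=o(1)$, which shows that the clock of $y$ is $\tau_j+o(1)$.

*Step 5: this gate is the last.* Suppose $j\le T$. For some $l$, the first argument of $v_{jl}$ is positive and attains the minimum at a point of the good event. Hence $b_{jl}a_{jl}\le r+o(1)$ at $y$. Only gate $j$ can act on this unit. Both $m$ and the weight of gate $j$ in $\Sigma$ equal $1-o(1)$, so (13) and (14) give

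$$\nabla K(w_{jl})=u_{jl}+b_{jl}\lambda e+o(1).$$

By Lemma 5 and (10), $b_{jl}\langle e,w_{jl}\rangle\ge4r-o(1)$. The left side of (14) is then $-b_{jl}+o(1)$, which contradicts $\lambda\ge0$.

Therefore $j=T+1$. Since $v(y)=o(1)$ and $\tau-\tau_T=k^2+o(1)$, the definition of $v_{Tl}$ gives $b_{Tl}a_{Tl}\ge r-o(1)>0$ for every $l$. □

## 6 PROOF OF THE LOWER BOUND

Fix a method with at most $TN_0$ evaluations, and apply it to the random function (12). We may tell the method the partition into cubes. We may then assume that it makes exactly $TN_0$ evaluations, at centers of distinct cubes. Each answer thus involves a fresh variable $\omega$.

**Lemma 8** The probability that $\widehat x$ holds key $T$ is negligible, uniformly in the size of the cubes.

*Proof.* For $j\le T$, let $L^{(j)}$ be the function (12) with $v$ replaced by

$$v^{(j)}=\max\Big\{0,\ \tau-\tau_j,\ \max_{i<j,\,l}v_{il}\Big\}.$$

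We claim that $L=L^{(j)}$ at every center that holds none of the keys $j,\dots,T$. It suffices to show that $\min\{v,r\}=\min\{v^{(j)},r\}$ there.

- If $\tau\le\tau_j$, the gates from $j$ onward contribute nothing.
- If $\tau_j<\tau\le\tau_j+r$, an index $l$ with $b_{jl}a_{jl}\le0$ shows that $\max_lv_{jl}=\tau-\tau_j$. Later gates contribute nothing.
- If $\tau>\tau_j+r$, then $v^{(j)}\ge r$. Either $\tau\ge\tau_{T+1}+r$, or $\tau_i+r\le\tau\le\tau_{i+1}+r$ for some $i\in\{j,\dots,T\}$. In the latter case, $v_{il}\ge r$ for an index $l$ with $b_{il}a_{il}\le0$. So $v\ge r$ in both cases.

The factor $m$ in $L^{(j)}$ vanishes for $\tau\ge\tau_j+r$. Hence $L^{(j)}$ involves only the signs of gates before $j$ and the vectors $u_{il}$ with $i\le j$.

Divide the evaluations into $T$ consecutive rounds of length $N_0$. Consider a modified run in which round $j$ is answered by $L^{(j)}$. Its history through round $j$ is independent of all signs of later gates. A point chosen from that history holds any given later key with probability at most $2^{-k}$.

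To treat key $j$, condition on the variables of all other gates. The history through round $j$ depends on gate $j$ only through the $N_0$ quantities $\alpha m\Sigma+\omega/k$ of that round. Split each noise term $\omega/k$ into $kp$ independent normal parts of variance $1/(k^3p)$, one for each block of each $\theta_{jl}$. An observer who sees the noisy contribution of each block separately can reproduce the answer. After the noise is scaled to unit variance, the squared norms of the measurement vectors sum to at most

$$N_0\cdot k^3p\cdot\alpha^2kq=N_0\,pq\,k^{10}\varepsilon^2\le2p^2n^{2-6/p}/k.$$

For small $\varepsilon$, Proposition 1 applies. A point that holds key $j$ gives a correct guess of its signs. So any point chosen from this history holds key $j$ with negligible probability.

The numbers $T$ and $N_0$ are bounded by powers of $1/\varepsilon$. By a union bound, outside an event of negligible probability, no evaluation point in any round $j$ holds a key numbered $j$ or higher, and the output does not hold key $T$. In that case, the claim shows by induction on the evaluations that the true and modified runs coincide. □

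*Proof of Theorem 2.* It remains to compare $g$ with $\bar g$. We have

$$\nabla g(\widehat x)-\nabla\bar g(\widehat x)=\int\big(L(\widehat x+z)-\alpha M((\widehat x+z)/\rho)\big)\,z\,\varphi(z)\,\mathrm dz.$$

Since $M$ is Lipschitz, evaluating it at cube centers instead causes an error that tends to zero with the side length. The remaining difference is constant on each cube and bounded by $1/2$.

Let $\varpi$ be the volume of a cube, which also bounds its probability under any translate of $\varphi$. By the Cauchy–Schwarz inequality, the visited cubes contribute a vector of norm at most $\sqrt{TN_0\varpi}$. Now condition on all signs, all vectors $\theta_{jl}$, the randomness of the method, and its answers. The differences on unvisited cubes are then independent with mean zero. Their contribution has mean square norm at most $d\varpi$.

We can therefore fix the side length so small that $\|\nabla g(\widehat x)-\nabla\bar g(\widehat x)\|\le\varepsilon$ with probability at least $0.95$.

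By Lemma 2, the hypothesis of Proposition 2 fails with negligible probability. When it holds and the two gradients differ by at most $\varepsilon$, the inequality $\chi(\widehat x)\le\varepsilon$ implies that $\widehat x$ holds key $T$. Lemma 8 now gives $\Pr(\chi(\widehat x)\le\varepsilon)\le0.05+o(1)$ for the random function $L$.

Some realization of $L$ therefore has success probability at most $0.1$, and it satisfies Assumption 1 by Lemma 7. Since $TN_0$ exceeds (2), the theorem follows. □

## 7 CONCLUSION

Under Assumption 1, and in the two settings of Theorem 2, the worst-case number of simulation runs needed to find an $\varepsilon$-stationary point of (1) is $d\varepsilon^{-3+o(1)}$. Reusing runs within one trust region through clipped likelihood ratios attains this order. Longer memory, mixture weights, regression models, and other adaptive sampling rules cannot improve it by a power of $1/\varepsilon$.

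The lower bound is asymptotic, and we did not optimize its logarithmic factors. It does not rule out large practical gains from those techniques. We leave open whether the loss $d^{-\gamma}$ can be removed. We also do not determine the complexity in fixed dimension, for initial gaps much larger than the noise level, or without constraints when $d>1/\varepsilon$.
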